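\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage{hyperref}
\usepackage{indentfirst}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\theoremstyle{plain}
\newtheorem{Th}{Theorem}
\newtheorem{Lm}{Lemma}
\newtheorem{coll}{Corollary}
\newcommand{\Val}{{\rm Val}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\begin{document}
\title{The memory of stable near optimal strategies in mean-field zero-sum Markov games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a continuous-time zero-sum Markov game for $N$ interacting particles of $d$ types, with Lipschitz data and the Isaacs condition. The player knows the time and observes the state with a small error. We show that the Krasovskii--Subbotin guide can be replaced by an automaton with $d$ memory states, whatever accuracy is required. If $1/N$, the time step and the observation error are at most $\rho$, such an automaton guarantees the value of the limiting differential game up to $O(\rho^\alpha)$ for any $\alpha<1/3$. Any exponent $\alpha<1/2$ is reached with a number of states depending only on $d$ and $\alpha$. The number $d$ is exact. In an explicit game, every automaton with $d-1$ states and time step at most $1/N$ loses a fixed amount for large $N$ when the counts are observed with random errors of order $\ln N$. For differential games in $\mathbb{R}^n$ the corresponding worst-case number of states is $n+1$.

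\vspace{3pt}\noindent\textbf{Keywords:} continuous-time Markov games, differential games, control with guide, observation errors, finite memory strategies.
\end{abstract}

\section{Introduction}

This paper determines how much a player has to remember in order to play a zero-sum dynamic game almost optimally when her observations are slightly wrong. We work with Markov games describing $N$ interacting particles of $d$ types. As $N\to\infty$, such a game converges to a differential game on the simplex \cite{Kol}. The deterministic game is included in all our results.

Optimal feedbacks in differential games are in general discontinuous, and arbitrarily small observation errors can destroy their guarantee. For this reason Krasovskii and Subbotin \cite{KS} introduced control with guide. The player runs a model of the system and shifts the real motion towards it. Averboukh \cite{Av} applied this strategy to the particle game and proved that, with exact observations and vanishing time step, it loses $O(N^{-1/2})$; general Markov processes are treated in \cite{Av2}. The guide is a real vector that must be stored and updated. This cost is pointed out in \cite{Av}, where it is asked whether a feedback can be used instead. We study the version of this question in which the stability under observation errors is kept: \emph{how many memory states are needed to replace the guide?}

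The closest results known to us concern stabilization. A memoryless stabilizing feedback that tolerates measurement errors exists only if there is a smooth control Lyapunov function \cite{LS}. Robustness can be restored by holding the control for a time that is long compared with the error \cite{Son}, and then the held control serves as memory. It can also be restored by hysteresis \cite{Pr}, \cite{PGT}, \cite{PT}, where a discrete variable records the current patch of a covering. If one applies these devices to a game, or rounds the guide to a grid, the number of stored values grows with the accuracy. We are not aware of an earlier bound for general games that does not depend on the accuracy.

We prove that, for Lipschitz data and under the Isaacs condition, $d$ states always suffice. They give the error $O(\rho^\alpha)$ for any $\alpha<1/3$, where $\rho$ bounds $1/N$, the time step and the observation error. A larger number of states, still independent of $\rho$, gives any exponent below the optimal one, $1/2$. We also give a game in which $d-1$ states do not suffice if the control is corrected often enough. Our automata have a clock, and their rules depend on the game and on $\rho$. We count only the information carried from one control correction to the next.

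The construction uses several known tools. These are aiming along the gradient of an inf-convolution of the value function \cite{GS}, \cite{CLS}, Ekeland's variational principle \cite{Ek}, exponential random shifts \cite{MPVX}, \cite{EN}, and hysteresis switching \cite{MMG}. There are two new steps. First, we perturb the value function at several scales so that only a bounded number of guides matter near any position. Second, we arrange that at most $d$ of them compete at any point, and we store the current one by a continuous version of its rank among the competitors. The lower bound rests on an obstruction of Helly type. In our example the opponent can force a common velocity against any $d-1$ controls, but not against $d$ suitably chosen ones.

Section \ref{sect_prel} recalls the Markov game and its limit. Section \ref{sect_fm} defines finite memory strategies and states the results. The local families of guides are built in Section \ref{sect_guides}. Section \ref{sect_key} bounds the outcome in terms of the cost of switching between guides. The automata are constructed in Section \ref{sect_near}, and the lower bound is proved in Section \ref{sect_lower}.

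\section{Preliminaries}\label{sect_prel}

Let $d\geq 2$. We write vectors of $\mathbb{R}^d$ as rows. The Euclidean norm is $\|\cdot\|$, the coordinate vectors are $e^1,\ldots,e^d$, and $\one=(1,\ldots,1)$. Put
$$\Sigma_d=\{x\in\mathbb{R}^d:x_i\geq 0,\ x_1+\ldots+x_d=1\},\qquad \Sigma_d^h=\Sigma_d\cap h\mathbb{Z}^d,\qquad h=1/N.$$
The first and the second players choose controls $u\in U$ and $v\in V$, where $U$ and $V$ are compact metric spaces. If the distribution of types is $x$, a particle of type $i$ changes to type $j\neq i$ at rate $Q_{ij}(t,x,u,v)\geq 0$. We put $Q_{ii}=-\sum_{j\neq i}Q_{ij}$. The distribution of types $X(t)\in\Sigma_d^h$, $t\in[0,T]$, has the generator
$$L^h_t[u,v]\psi(x)=\frac1h\sum_{i\neq j}x_iQ_{ij}(t,x,u,v)\bigl[\psi(x-he^i+he^j)-\psi(x)\bigr].$$
The first player minimizes $\mathbb{E}\sigma(X(T))$ and the second player maximizes it. The limiting game has the same payoff and the dynamics
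\begin{equation}\label{ode}
\dot x=f(t,x,u,v),\qquad f(t,x,u,v)=xQ(t,x,u,v),\qquad x\in\Sigma_d.
\end{equation}
We refer to it as the case $h=0$ and put $\Sigma^0_d=\Sigma_d$.

Throughout the paper we assume that
\begin{itemize}
\item $Q$ is continuous, and it is Lipschitz in $(t,x)$ uniformly in $(u,v)$;
\item $\sigma$ is Lipschitz;
\item for all $t\in[0,T]$, $x\in\Sigma_d$ and $\xi\in\mathbb{R}^d$ the Isaacs condition holds:
\begin{equation}\label{isaacs}
\min_{u\in U}\max_{v\in V}\langle\xi,f(t,x,u,v)\rangle=\max_{v\in V}\min_{u\in U}\langle\xi,f(t,x,u,v)\rangle .
\end{equation}
\end{itemize}
Fix $\Lambda\geq1$ such that $|Q_{ii}|\leq\Lambda$ for all $i$. For $h>0$ the process $X$ jumps with intensity at most $\Lambda/h$, and each jump has length $\sqrt2h$.

Let $\Val$ be the value function of the limiting game. We use the following classical facts (see \cite{KS}, \cite{Sub}). The function $\Val$ is Lipschitz on $[0,T]\times\Sigma_d$, and $\Val(T,\cdot)=\sigma$. It is also \emph{$u$-stable}: for any $t_*<t_+\leq T$, $x_*\in\Sigma_d$ and $v\in V$ there is a solution of
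$$\dot x(t)\in{\rm co}\{f(t,x(t),u,v):u\in U\},\qquad x(t_*)=x_*,$$
such that $\Val(t_+,x(t_+))\leq\Val(t_*,x_*)$.

We also need two probabilistic inequalities.
\begin{itemize}
\item[(P1)] (\cite{MPVX}; see \cite[Lemma 1]{EN}.) Let $c_j$ be finitely many real numbers, let $\theta_j$ be independent exponential variables with mean $1$, and let $y>0$. The probability that more than $k$ of the numbers $c_j-\theta_j$ lie within $y$ of their minimum is at most $y^k$.
\item[(P2)] (See \cite{vdG}.) Let $M$ be a c\`adl\`ag martingale starting from zero. Suppose that its jumps are at most $c_1$ in absolute value and that its predictable quadratic variation is at most $c_2$. Then $P(M(T)\geq y)\leq\exp(-y^2/(2c_1y+2c_2))$ for $y>0$.
\end{itemize}

\section{Finite memory strategies}\label{sect_fm}

An \emph{automaton with $K$ states} is a Borel map
$$\mathfrak{a}:[0,T]\times\Sigma_d\times\{1,\ldots,K\}\to U\times\{1,\ldots,K\}.$$
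It takes the time, an observation and the memory state, and returns a control and the next memory state. An automaton with one state is a feedback.

The automaton is applied stepwise. Let $(s,y)\in[0,T)\times\Sigma^h_d$ be an initial position, let $s=t_0<\ldots<t_l=T$ be a partition, and let $m_0$ be any memory state. At time $t_k$ the player receives an observation $Z_k\in\Sigma_d$ and computes
$$(u_k,m_{k+1})=\mathfrak{a}(t_k,Z_k,m_k).$$
She uses the control $u(t)=u_k$ on $[t_k,t_{k+1})$.

Formally, a \emph{play} is defined on a filtered probability space. The observation $Z_k$ is $\mathcal{F}_{t_k}$-measurable, the control $v(\cdot)$ is progressively measurable, and $X$ is an adapted c\`adl\`ag process in $\Sigma^h_d$ with $X(s)=y$. For $h>0$ we require that
$$\psi(X(t))-\int_s^tL^h_{t'}[u(t'),v(t')]\psi(X(t'))\,dt'$$
is a martingale for every function $\psi$. For $h=0$ we require that $X$ solves (\ref{ode}). A play is called a \emph{$\rho$-play} if
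$$h\leq\rho,\qquad t_{k+1}-t_k\leq\rho,\qquad \|Z_k-X(t_k)\|\leq\rho\quad\mbox{for all }k.$$
No relation between these three quantities is imposed. The opponent may know the memory state and the current control, and he may choose the observation errors.

The main result is the following.

\begin{Th}\label{th_d}
Let $0<\alpha<1/3$. There is a constant $C$, depending on the game and on $\alpha$, with the following property. For every $\rho\in(0,1)$ there is an automaton with $d$ states such that all its $\rho$-plays, from all initial positions $(s,y)$, satisfy
\begin{itemize}
\item[{\rm(i)}] $\mathbb{E}\sigma(X(T))\leq\Val(s,y)+C\rho^\alpha$;
\item[{\rm(ii)}] $P\bigl(\sigma(X(T))>\Val(s,y)+C\rho^\alpha\bigr)\leq C\rho$.
\end{itemize}
\end{Th}

A larger but still bounded memory gives almost the rate obtained in \cite{Av} for the guide.

\begin{Th}\label{th_K}
Let $0<\alpha<1/2$. There is a number $K$, depending only on $d$ and $\alpha$, such that the conclusion of Theorem \ref{th_d} holds for this $\alpha$ with automata having $K$ states.
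\end{Th}

No strategy can achieve an exponent above $1/2$ in general. Indeed, take $d=2$, $Q_{12}=Q_{21}=1$, $\sigma(x)=|x_1-1/2|$ and $y=(1/2,1/2)$. Then $\Val(0,y)=0$, while the expected payoff is of order $\sqrt h$ by the central limit theorem.

The number $d$ in Theorem \ref{th_d} cannot be lowered. This remains true for errors that are purely random, and for \emph{randomized} automata, which draw $(u_k,m_{k+1})$ afresh from a distribution determined by $(t_k,Z_k,m_k)$. We say that the observations have \emph{uniform errors of $L$ particles} if $Z_k$ is the Euclidean projection of $X(t_k)+hW_k$ onto $\Sigma_d$, where $W_k$ is uniformly distributed on $\{-L,\ldots,L\}^d$ and independent of the past.

\begin{Th}\label{th_lower}
For every $d\geq2$ there are a game satisfying the assumptions of Section \ref{sect_prel} and positive constants $c_0$, $B$, $N_0$ with the following properties.
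\begin{itemize}
\item[{\rm(i)}] Let $N\geq N_0$, and let the observations have uniform errors of $\lceil B\ln N\rceil$ particles. Take any randomized automaton with $d-1$ states, any partition of $[0,T]$ with steps at most $h$, and any $y\in\Sigma^h_d$. Then the second player has a stepwise feedback, using the true state, for which
$$\mathbb{E}\sigma(X(T))\geq\Val(0,y)+c_0.$$
\item[{\rm(ii)}] Let $h=0$. For any $\rho>0$ and $y\in\Sigma_d$, every automaton with $d-1$ states has a $\rho$-play from $(0,y)$ with $\sigma(X(T))\geq\Val(0,y)+c_0$.
\end{itemize}
\end{Th}

The automaton in (i) may depend on $N$, on the partition and on $y$. The condition on the steps covers the regime of \cite{Av}, where the step tends to zero for fixed $N$.

Automata and $\rho$-plays are defined in the same way for a differential game in $\mathbb{R}^n$.

\begin{coll}\label{coll_dg}
Consider a differential game $\dot x=f(t,x,u,v)$ in $\mathbb{R}^n$ with a Lipschitz terminal payoff and a compact set of initial states. Let $f$ be continuous, bounded and uniformly Lipschitz in $(t,x)$, and let it satisfy the Isaacs condition. Then the conclusion of Theorem \ref{th_d} holds with $n+1$ states. For each $n\geq1$ there is such a game in which every automaton with $n$ states loses a fixed positive amount in some $\rho$-play, for every $\rho>0$.
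\end{coll}

Theorems \ref{th_d} and \ref{th_K} are proved in Section \ref{sect_near}. Theorem \ref{th_lower} and the corollary are proved in Section \ref{sect_lower}. By symmetry, the same results hold for the second player.

\section{Local families of guides}\label{sect_guides}

Fix an integer $p\geq1$. For a large integer $J$ put
\begin{equation}\label{param}
\eps=J^{-p},\qquad\lambda=\eps/J^3,\qquad r=\eps^2/J^4 .
\end{equation}
In Sections \ref{sect_guides}--\ref{sect_near} the letters $C$ and $c$ denote positive constants that depend only on the game and on $p$. We assume that $J$ is large enough in terms of these data.

We merge the time and the state into one vector. Put $A=5\Lambda+1$ and identify the position $(t,x)$ with
$$\xi=x+At\one\in\mathbb{R}^d .$$
Since $\langle\xi,\one\rangle=1+Adt$, this is an affine bijection of $[0,T]\times\Sigma_d$ onto a compact convex set $D$. We regard $\Val$ and $f$ as functions on $D$. The velocity of $\xi$ in the limiting game is $F=f+A\one$.

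Let $b:D\to\mathbb{R}$ be continuous. It will be chosen so that
\begin{equation}\label{b_cond}
|b(w)|\leq\eps,\qquad |b(w)-b(w')|\leq\eps\|w-w'\|\qquad(w,w'\in D).
\end{equation}
To a point $w\in D$, which plays the role of a guide, we assign the function
$$\ell_w(\xi)=\Val(w)+b(w)+\frac{\|\xi-w\|^2}{2\eps}.$$
The difference of two such functions is affine:
\begin{equation}\label{affine}
(\ell_w-\ell_{w'})(\xi)-(\ell_w-\ell_{w'})(\xi')=\eps^{-1}\langle\xi-\xi',w'-w\rangle .
\end{equation}
For $\xi\in D$ define the set of Ekeland points
$$E(\xi)=\{w\in D:\ \ell_w(\xi)\leq\ell_{w'}(\xi)+\lambda\|w-w'\|\mbox{ for all }w'\in D\}.$$
It contains every minimizer of $w\mapsto\ell_w(\xi)$. The first lemma is the extremal shift rule for these points.

\begin{Lm}\label{lm_shift}
Assume (\ref{b_cond}). Let $\xi\in D$ and $w\in E(\xi)$. Then $\|\xi-w\|\leq C\eps$. Moreover, there is $u\in U$ such that
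\begin{equation}\label{drift}
\langle\nabla\ell_w(\xi'),F(\xi',u,v)\rangle\leq
\begin{cases}C\eps,& t<T-C\eps,\\ C,& t\geq T-C\eps,\end{cases}
\end{equation}
for all $v\in V$ and all $\xi'=x+At\one\in D$ with $\|\xi'-\xi\|\leq\eps^2$.
\end{Lm}
\begin{proof}
The definition of $E(\xi)$ and (\ref{b_cond}) give, for all $w'\in D$,
\begin{equation}\label{prox}
\langle\nabla\ell_w(\xi),w'-w\rangle\leq\Val(w')-\Val(w)+2\eps\|w'-w\|+\frac{\|w'-w\|^2}{2\eps},
\end{equation}
where $\nabla\ell_w(\xi)=(\xi-w)/\eps$. Let $w'$ tend to $w$ along the segment $[w,\xi]$. Since $\Val$ is Lipschitz, we get $\|\xi-w\|\leq C\eps$. In particular, the left-hand side of (\ref{drift}) is always at most $C$.

If the time coordinate of $w$ equals $T$, then $t\geq T-C\eps$, and any $u$ will do. Otherwise fix $v\in V$. For small $\delta>0$, the $u$-stability gives a point $w'\in D$ such that $\Val(w')\leq\Val(w)$ and $(w'-w)/\delta$ is within $C\delta$ of ${\rm co}\,F(w,U,v)$. Divide (\ref{prox}) by $\delta$ and let $\delta\to0$. We obtain
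$$\min_{u\in U}\langle\nabla\ell_w(\xi),F(w,u,v)\rangle\leq C\eps .$$
By (\ref{isaacs}), a single $u$ satisfies this inequality for all $v$. It remains to note that $\|\nabla\ell_w(\xi')-\nabla\ell_w(\xi)\|\leq\eps$ and $\|F(\xi',u,v)-F(w,u,v)\|\leq C\eps$.
\end{proof}

For $\xi\in D$ let $[\xi]\in\mathbb{Z}^d$ be the vector with the coordinates $\lfloor\xi_i/r\rfloor$. We call it the \emph{cell} of $\xi$. The set $\mathcal{A}=\{[\xi]:\xi\in D\}$ has at most $Cr^{-d}$ elements. For each $a\in\mathcal{A}$ fix a point $\xi_a\in D$ with $[\xi_a]=a$.

For $b=0$ the set $E(\xi_a)$ may, for example, contain a sphere of radius of order $\eps$. The next lemma reduces it to a bounded number of very small pieces, for all cells at once.

\begin{Lm}\label{lm_cover}
There are a number $K_0$, depending only on $d$ and $p$, and a function $b$ satisfying (\ref{b_cond}) such that each set $E(\xi_a)$, $a\in\mathcal{A}$, is covered by $K_0$ cubes of side $\eps^2/J$.
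\end{Lm}
\begin{proof}
A cube of level $i$ is a set $S=J^{-i}(z+[0,1]^d)$, $z\in\mathbb{Z}^d$, that meets $D$. Its parity is $z\bmod2$. Put
$$\chi_S(w)=\max\{0,1-2J^i{\rm dist}_\infty(w,S)\},\qquad\beta_i=\eps J^{-i-1},$$
where the distance is taken in the maximum norm. The function $\chi_S$ equals $1$ on $S$. For distinct cubes of the same level and parity the sets $\{\chi_S>0\}$ are disjoint. Let $\theta_S$ be independent exponential variables with mean $1$, and define
$$b=-\sum_{i=p}^{2p+1}\ \sum_{S\text{ of level }i}\beta_i\theta_S\chi_S .$$

With probability at least $1-CJ^{(2p+1)d}e^{-\sqrt J}$ all $\theta_S$ are at most $\sqrt J$. In this case the sum over one level and one parity is bounded by $\eps/\sqrt J$ and has Lipschitz constant at most $2\eps/\sqrt J$. There are $2^d(p+2)$ such sums, so (\ref{b_cond}) holds.

Now fix $a\in\mathcal{A}$, a level $i\in\{p,\ldots,2p+1\}$, a cube $S'$ of level $i-1$ and a parity. Let $\mathcal{S}$ be the family of cubes of level $i$ that have this parity and lie in $S'$. For $S\in\mathcal{S}$ we have
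$$\min_{w\in S\cap D}\ell_w(\xi_a)=\beta_i(c_S-\theta_S),$$
where the numbers $c_S$ do not depend on the variables $(\theta_S)_{S\in\mathcal{S}}$. If $S$ meets $E(\xi_a)$, then this minimum exceeds the minimum over $S'\cap D$ by at most
$$\lambda\,{\rm diam}\,S'=\lambda\sqrt dJ^{1-i}=\beta_i\sqrt d/J .$$
Condition on the remaining variables and apply (P1). Outside an event of probability at most $(\sqrt d/J)^k$, at most $k$ cubes of $\mathcal{S}$ meet $E(\xi_a)$.

The number of choices of $a$, $i$, $S'$ and the parity is at most
$$CJ^{(2p+4)d}J^{2pd}=CJ^{(4p+4)d}.$$
Take $k=(4p+4)d+1$. For large $J$ there is a realization of $b$ that satisfies (\ref{b_cond}) and avoids all the exceptional events. Fix it.

By Lemma \ref{lm_shift}, the set $E(\xi_a)$ has diameter at most $C\eps$. Hence it is covered by $2^d$ cubes of level $p-1$, whose side is $J\eps$. Each passage to the next level multiplies the number of cubes needed by at most $2^dk$. The cubes of level $2p+1$ have side $\eps^2/J$, so we can take $K_0=2^d(2^dk)^{p+2}$.
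\end{proof}

From now on $b$ is given by Lemma \ref{lm_cover}. For each $a\in\mathcal{A}$ choose points $w_{a,1},\ldots,w_{a,K_0}\in E(\xi_a)$, not necessarily distinct, so that every point of $E(\xi_a)$ is within $\sqrt d\eps^2/J$ of one of them. Write $\ell_{a,j}$ for $\ell_{w_{a,j}}$. Let $u_{a,j}$ be the control given by Lemma \ref{lm_shift} for $\xi_a$ and $w_{a,j}$. Put
$$D_a=\{\xi\in D:\|\xi-\xi_a\|\leq Jr\},$$
and note that $Jr=\lambda\eps\leq\eps^2$.

\begin{Lm}\label{lm_family}
Let $a\in\mathcal{A}$.
\begin{enumerate}
\item On $D_a$ we have $\|\nabla\ell_{a,j}\|\leq C$ and $|\ell_{a,j}-\Val|\leq C\eps$, and (\ref{drift}) holds for $\ell_{a,j}$ and $u_{a,j}$.
\item For every $w\in D$ there is $j$ such that $\ell_{a,j}\leq\ell_w+2\sqrt d\,\eps r$ on the whole of $D_a$.
\end{enumerate}
\end{Lm}
\begin{proof}
The first statement follows from Lemma \ref{lm_shift}. To prove the second, let $\bar w$ minimize the function $w'\mapsto\ell_{w'}(\xi_a)+\lambda\|w'-w\|$ over $D$. By the triangle inequality, $\bar w\in E(\xi_a)$. Moreover,
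$$\ell_{\bar w}(\xi_a)\leq\ell_w(\xi_a)-\lambda\|\bar w-w\|.$$
By (\ref{affine}), this implies $\ell_{\bar w}\leq\ell_w$ on $D_a$. Choose $j$ with $\|w_{a,j}-\bar w\|\leq\sqrt d\eps^2/J$. Since $w_{a,j}\in E(\xi_a)$, another application of (\ref{affine}) gives
$$\ell_{a,j}\leq\ell_{\bar w}+2\lambda\|w_{a,j}-\bar w\|\leq\ell_{\bar w}+2\sqrt d\,\eps r\quad\mbox{on }D_a.\qedhere$$
\end{proof}

\section{Key estimate}\label{sect_key}

Let $\tau$ be one of the numbers $r/J$ and $\eps r/J$. Consider a $(\tau/J)$-play from $(s,y)$. The true and the observed positions are
$$\xi(t)=X(t)+At\one,\qquad\zeta_k=Z_k+At_k\one .$$
We call the intervals $[s+i\tau,s+(i+1)\tau)$, $i=0,1,\ldots$, \emph{windows}. Let $\vartheta$ be the first time at which the number of jumps of $X$ in the current window exceeds $3\Lambda\tau/h$. We put $\vartheta=\infty$ if there is no such time in $[s,T]$ or if $h=0$.

If $t\leq t'<\vartheta$, then the total variation of $X$ on $[t,t']$ is at most $5\Lambda(t'-t+2\tau)$. By the choice of $A$, for such $t$, $t'$ and all $i$,
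\begin{gather}
{\rm Var}(\xi;[t,t'])\leq C(t'-t+\tau),\label{var}\\
\xi_i(t')-\xi_i(t)\geq t'-t-10\Lambda\tau.\label{mono}
\end{gather}

Suppose that at each step $k$ the automaton selects a cell $a_k\in\mathcal{A}$, an index $j_k\leq K_0$ and a number $o_k\in[0,\eps r]$ such that
\begin{equation}\label{select}
\|a_k-[\zeta_k]\|_\infty\leq1,\qquad u_k=u_{a_k,j_k}.
\end{equation}
Put $Y_k(t)=\ell_{a_k,j_k}(\xi(t))+o_k$. The \emph{cost} of step $k\geq1$ is $Y_k(t_k)-Y_{k-1}(t_k)$. Let $\Gamma$ be the sum of the costs of the steps $k=1,\ldots,l-1$.

\begin{Lm}\label{lm_key}
With probability at least $1-Ce^{-cJ}$ we have $\vartheta=\infty$ and
$$\sigma(X(T))\leq\Val(s,y)+\Gamma+C\eps .$$
\end{Lm}
\begin{proof}
Let $h>0$. The number $\mathcal{N}$ of jumps in a window satisfies $\mathbb{E}e^{\mathcal{N}}\leq\exp((e-1)\Lambda\tau/h)$. Since $\Lambda\tau/h\geq J$, the Markov inequality gives
$$P(\vartheta<\infty)\leq(T/\tau+1)e^{-J}\leq Ce^{-cJ}.$$

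Let $t\in[t_k,t_{k+1}]$ and $t<\vartheta$. By (\ref{var}) and (\ref{select}), $\|\xi(t)-\xi_{a_k}\|\leq Cr$. Thus $\xi(t)\in D_{a_k}$, and Lemma \ref{lm_family} applies. Since $\ell_w$ is quadratic,
$$\Bigl(\frac{\partial}{\partial t}+L^h_t[u,v]\Bigr)\ell_w(x+At\one)=\langle\nabla\ell_w,F\rangle+\frac h\eps\sum_{i=1}^dx_i|Q_{ii}| .$$
The last term is at most $\Lambda\eps$, because $h\leq\eps^2$. Apply the Dynkin formula on each interval of the partition and use (\ref{drift}). On the event $\{\vartheta=\infty\}$ we get
$$\sum_{k=0}^{l-1}\bigl(Y_k(t_{k+1})-Y_k(t_k)\bigr)\leq C\eps+M(T),$$
where $M$ is the sum of the Dynkin martingales, stopped at $\vartheta$. The jumps of $M$ are at most $Ch$ in absolute value and have intensity at most $\Lambda/h$. Hence its predictable quadratic variation is at most $Ch$. By (P2),
$$P(M(T)\geq\eps)\leq e^{-c\eps^2/h}\leq e^{-cJ}.$$

The sum above equals $Y_{l-1}(T)-Y_0(s)-\Gamma$. By Lemma \ref{lm_family}, $Y_0(s)\leq\Val(s,y)+C\eps$ and $Y_{l-1}(T)\geq\sigma(X(T))-C\eps$. This proves the lemma for $h>0$. For $h=0$ the same computation holds with $M=0$.
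\end{proof}

\section{Near optimal strategies}\label{sect_near}

By Lemma \ref{lm_key}, it suffices to construct automata for which $\Gamma\leq C\eps$ on the event $\{\vartheta=\infty\}$. We begin with the simpler one.

\begin{proof}[Proof of Theorem \ref{th_K}]
Choose $p$ with $p/(2p+6)\geq\alpha$, and put $\tau=r/J$. A memory state consists of an element of $(\mathbb{Z}/5\mathbb{Z})^d$ and an index $j^-\leq K_0$. Thus $K=5^dK_0$.

Let $\zeta$ be the observed position. There is exactly one $a^-\in\mathbb{Z}^d$ that has the stored residues and satisfies $\|a^--[\zeta]\|_\infty\leq2$. The automaton selects a pair $(a,j)$ as follows.
\begin{itemize}
\item If $a^-\in\mathcal{A}$ and $\|a^--[\zeta]\|_\infty\leq1$, then $(a,j)=(a^-,j^-)$.
\item If $a^-\in\mathcal{A}$ and $\|a^--[\zeta]\|_\infty=2$, then $a=[\zeta]$, and $j$ is given by the second statement of Lemma \ref{lm_family} for $w=w_{a^-,j^-}$.
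\item If $a^-\notin\mathcal{A}$, then $(a,j)=([\zeta],1)$.
\end{itemize}
It applies $u_{a,j}$ and stores $(a\bmod5,j)$. Condition (\ref{select}) holds, and we put $o_k=0$.

Assume that $\vartheta=\infty$. By (\ref{var}), $\|\zeta_k-\zeta_{k-1}\|\leq C\tau<r$. Therefore $\|a_{k-1}-[\zeta_k]\|_\infty\leq2$, and at every step $k\geq1$ we have $(a^-,j^-)=(a_{k-1},j_{k-1})$. A step of the first kind costs nothing. A step of the second kind costs at most $2\sqrt d\,\eps r$, because $\xi(t_k)\in D_{a_k}$. Between two successive steps of the second kind the observed position moves by more than $r$. By (\ref{var}), this takes time at least $cr$. Hence there are at most $C/r$ such steps, and $\Gamma\leq C\eps$.

Given a small $\rho$, take $J=\lfloor\rho^{-1/(2p+6)}\rfloor$. Then $\rho\leq\tau/J$, $\eps\leq C\rho^\alpha$ and $e^{-cJ}\leq C\rho$. So Lemma \ref{lm_key} gives (ii), and (i) follows because $\sigma$ is bounded. For $\rho$ bounded away from zero both statements hold once $C$ is large.
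\end{proof}

To pass to $d$ states we first reduce the number of competing guides. Put
$$\beta=\eps r,\qquad K_1=2^{K_0+3}(d+1),\qquad\kappa=\beta/K_1 .$$

\begin{Lm}\label{lm_offsets}
For each $a\in\mathcal{A}$ the segment $[0,T]$ can be cut into at most $C$ intervals with the following property. For each interval there is a vector $o=(o^1,\ldots,o^{K_0})\in[0,\beta]^{K_0}$ such that, for all $t$ in the interval and all $x\in\Sigma_d$, at most $d$ of the numbers
$$\ell_{a,j}(x+At\one)+o^j,\qquad j=1,\ldots,K_0,$$
lie within $\kappa$ of their minimum.
\end{Lm}
\begin{proof}
Let $I$ be a set of $d+1$ indices. Consider the conditions
$$\sum_{j\in I}\gamma_j=0,\qquad\sum_{j\in I}\gamma_jw_{a,j}\in\mathbb{R}\one .$$
They form $d$ homogeneous linear equations in $d+1$ unknowns. Fix a solution with $\sum_{j\in I}|\gamma_j|=1$. The function
$$G_I(t)=\sum_{j\in I}\gamma_j\ell_{a,j}(x+At\one)$$
does not depend on $x\in\Sigma_d$ and is affine in $t$. Put $H_I(o)=\sum_{j\in I}\gamma_jo^j$. If all the numbers with indices in $I$ lie within $\kappa$ of the minimum, then $|G_I(t)+H_I(o)|\leq\kappa$. We must exclude this for every $I$.

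Cut $[0,T]$ at the times when some nonconstant $G_I$ takes a value in $\kappa\mathbb{Z}\cap[-2\beta,2\beta]$. There are at most $2^{K_0}(4K_1+1)$ cuts. On each of the resulting intervals, every $G_I$ either has oscillation at most $\kappa$ or satisfies $|G_I|\geq2\beta$.

Fix an interval and a point $t_*$ in it. Choose $o$ uniformly at random in $[0,\beta]^{K_0}$. For each $I$ some coefficient satisfies $|\gamma_j|\geq1/(d+1)$. Hence
$$P\bigl(|G_I(t_*)+H_I(o)|\leq2\kappa\bigr)\leq4(d+1)\kappa/\beta=2^{-K_0-1}.$$
So there is $o$ with $|G_I(t_*)+H_I(o)|>2\kappa$ for all $I$. Since $|H_I(o)|\leq\beta$, in both cases $|G_I(t)+H_I(o)|>\kappa$ on the whole interval.
\end{proof}

It is natural to store the rank of the current guide among its competitors. However, this rank jumps when a competitor appears or disappears, and the opponent could keep the position at such a place. We therefore count the competitors with continuous weights.

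\begin{proof}[Proof of Theorem \ref{th_d}]
Choose $p$ with $p/(3p+6)\geq\alpha$, and put $\tau=\beta/J$.

\emph{The automaton.} Let $\zeta$ be the position observed at time $t$. Put $a=[\zeta]$, and let $o$ be the vector given by Lemma \ref{lm_offsets} for $a$ and the interval containing $t$. Define the gaps
$$g_j=\ell_{a,j}(\zeta)+o^j-\min_i\bigl(\ell_{a,i}(\zeta)+o^i\bigr).$$
Let $\omega$ be equal to $1$ on $[0,\kappa/2]$, equal to $0$ on $[\kappa,\infty)$, and affine in between. The \emph{rank} of $j$ is
$$R_j=\sum_{i<j}\omega(g_i).$$
Call $j$ \emph{active} if $g_j\leq\kappa/2$. By Lemma \ref{lm_offsets}, the rank of an active index lies in $[0,d-1]$. If $i<j$ are both active, then
\begin{equation}\label{separ}
R_j-R_i\geq\omega(g_i)=1 .
\end{equation}
To a memory state $m\in\{1,\ldots,d\}$ assign the number $\varrho_m=(m-\frac12)\frac{d-1}{d}$. Every point of $[0,d-1]$ is within $\frac12-\frac1{2d}$ of one of these numbers.

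In the state $m$ the automaton acts as follows, resolving ties in favor of the smallest index.
\begin{itemize}
\item[(a1)] It finds the active index $j^-$ whose rank is nearest to $\varrho_m$.
\item[(a2)] If $g_{j^-}\leq\kappa/4$, it puts $j=j^-$. Otherwise it takes $j$ with $g_j=0$.
\item[(a3)] It applies $u_{a,j}$ and passes to the state $m'$ for which $\varrho_{m'}$ is nearest to $R_j$.
\end{itemize}
Let $a_k$, $j_k$ and $o_k$ be the values of $a$, $j$ and $o^j$ at step $k$. Condition (\ref{select}) holds. We estimate $\Gamma$ on the event $\{\vartheta=\infty\}$.

\emph{Regular steps.} Call a step $k\geq1$ regular if $a_k=a_{k-1}$ and the times $t_{k-1}$, $t_k$ lie in the same interval of Lemma \ref{lm_offsets} for this cell. Consider such a step. By (\ref{var}), $\|\zeta_k-\zeta_{k-1}\|\leq C\tau$. By Lemma \ref{lm_family}, from step $k-1$ to step $k$ each gap changes by at most $C\tau<\kappa/4$. Each rank changes by at most $C\tau/\kappa\leq C/J<1/(2d)$.

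At step $k-1$ the gap of $j_{k-1}$ was at most $\kappa/4$. Hence this index is active at step $k$, and its rank differs from $\varrho_{m_k}$ by less than $1/2$. By (\ref{separ}), no other active index has this property. Thus rule (a1) returns $j^-=j_{k-1}$. If the index is kept, the cost of the step is zero. If it is changed, the cost is at most
$$-\kappa/4+C\|\zeta_k-\xi(t_k)\|<0.$$
So regular steps have nonpositive cost.

\emph{The number of bad windows.} Call a window bad if it contains the time $t_k$ of a step $k\geq 1$ that is not regular. We claim that there are at most $C/r$ bad windows.

If $a_k\neq a_{k-1}$, then some coordinate of $\xi(t_k)$ is within $C\tau$ of a multiple of $r$. Fix the coordinate and the multiple; there are at most $C/r$ choices. By (\ref{mono}), the times at which this happens lie in an interval of length $C\tau$. Hence the cell changes in at most $C/r$ windows.

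The positions observed during one window are within $C\tau<r$ of each other, so they have at most $2^d$ different cells. It follows that the sequence $(a_k)$ takes at most $C/r$ different values. Each of these cells has at most $C$ cuts in Lemma \ref{lm_offsets}. If step $k$ is not regular and $a_k=a_{k-1}$, then $[t_{k-1},t_k]$ contains a cut of this cell. One cut accounts for at most two windows. This proves the claim.

\emph{The cost of a bad window.} Put $\varphi(\xi)=\min_{w\in D}\ell_w(\xi)$. A minimizer is within $C\eps$ of $\xi$ by Lemma \ref{lm_shift}. Therefore $|\varphi(\xi)-\varphi(\xi')|\leq C\|\xi-\xi'\|$ whenever $\|\xi-\xi'\|\leq\eps$. By Lemma \ref{lm_family},
$$\varphi\leq\min_j\ell_{a,j}\leq\varphi+2\sqrt d\,\beta\quad\mbox{on }D_a .$$
The selected index has gap at most $\kappa/4$, and the coordinates of $o$ lie in $[0,\beta]$. Hence
\begin{equation}\label{near_phi}
|Y_k(t_k)-\varphi(\xi(t_k))|\leq C\beta\quad\mbox{for all }k .
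\end{equation}
Let $k',\ldots,k''$ be the steps $k\geq1$ whose times lie in a given window. Their total cost equals
$$Y_{k''}(t_{k''})-Y_{k'-1}(t_{k'-1})-\sum_{k=k'}^{k''}\bigl(Y_{k-1}(t_k)-Y_{k-1}(t_{k-1})\bigr).$$
By (\ref{var}), the variation of $\xi$ on $[t_{k'-1},t_{k''}]$ is at most $C\tau$. So the last sum is at most $C\tau$ in absolute value. By (\ref{near_phi}), the difference of the first two terms is at most $C\beta$. Thus a window costs at most $C\beta$, however many steps it contains.

The windows that are not bad contain only steps of nonpositive cost. Consequently, $\Gamma\leq C\beta/r=C\eps$. Take $J=\lfloor\rho^{-1/(3p+6)}\rfloor$, so that $\rho\leq\tau/J$ and $\eps\leq C\rho^\alpha$. The proof is completed by Lemma \ref{lm_key}, as for Theorem \ref{th_K}.
\end{proof}

\section{Lower bound on the memory}\label{sect_lower}

This section does not use the notation of Sections \ref{sect_guides}--\ref{sect_near}. Put
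$$T_1=\ln(4d),\qquad T=T_1+\frac1{4d},\qquad\theta(t)=\frac{8d}{2d-1}\max\{0,t-T_1\}.$$
Consider the game with $U=V=\Sigma_d$ and
\begin{equation}\label{example}
Q_{ij}(t,x,u,v)=\theta(t)u_j+(1-\theta(t))v_j\quad(i\neq j),\qquad\sigma(x)=-\max_ix_i .
\end{equation}
Each particle redraws its type at rate $1$. It draws from the distribution $u$ with probability $\theta(t)$ and from $v$ otherwise. The first player wants some type to be frequent. The limiting dynamics is
\begin{equation}\label{lin}
\dot x=\theta(t)u+(1-\theta(t))v-x,
\end{equation}
and all the assumptions of Section \ref{sect_prel} hold. The decisive property of the game is that $1/d<\theta(T)<1/(d-1)$.

\begin{proof}[Proof of Theorem \ref{th_lower}]
\emph{The value.} Define $t_*<T$ by $\theta(t_*)=1/d$. At time $t_*$ some coordinate satisfies $x_i\geq1/d$. If the first player then uses $u=e^i$, equation (\ref{lin}) gives
$$x_i(T)\geq\frac1d+2c_0,\qquad c_0=\frac12\int_{t_*}^Te^{t-T}\Bigl(\theta(t)-\frac1d\Bigr)dt>0 .$$
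Hence $\Val(0,y)\leq-1/d-2c_0$ for all $y$. We show that against $d-1$ states the second player can bring the system close to the point $\bar x=\one/d$, where $\sigma=-1/d$.

\emph{The reference path.} Consider the setting of statement (i). Let $\mu^m_k(x)\in\Sigma_d$ be the mean of $u_k$ when $X(t_k)=x$ and $m_k=m$. The mean is taken over the observation error and the randomization of the automaton.

We define a deterministic path $z$ solving $\dot z=q(t)-z$ backwards from $z(T)=\bar x$. Once $z(t_{k+1})$ is known, let $x^k$ be a point of $\Sigma^h_d$ nearest to it in the norm $\|\cdot\|_1$. For $t\in[t_k,t_{k+1})$ with $t\geq T_1$ put
$$q(t)=\theta(t)\sum_{m=1}^{d-1}\mu^m_k(x^k)+\bigl(1-(d-1)\theta(t)\bigr)\bar x\in\Sigma_d .$$
The coordinates of $z$ sum to $1$, and $|\dot z_i|\leq1$ as long as $z\in\Sigma_d$. Therefore $z_i\geq3/(4d)$ on $[T_1,T]$. On $[0,T_1)$ let $q$ be the constant vector
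$$\frac{z(T_1)-e^{-T_1}y}{1-e^{-T_1}} .$$
It belongs to $\Sigma_d$, and its coordinates are at least $1/(2d)$. With this choice $z(0)=y$, and $z$ stays in $\Sigma_d$.

Put $\nu=1/(d(2d-1))$. Since $1-(d-1)\theta\geq1/(2d-1)$, for all $k$, all $t\in[t_k,t_{k+1})$ and \emph{every} memory state $m$,
\begin{equation}\label{slack}
q(t)-\theta(t)\mu^m_k(x^k)\mbox{ has coordinates at least }\nu\mbox{ with sum }1-\theta(t).
\end{equation}

\emph{Tracking the path.} Put $w^k=X(t_k)-z(t_k)$ and $\tau_k=t_{k+1}-t_k\leq h$. We may assume that $h\leq1/2$. On $[t_k,t_{k+1})$ the second player uses $v_k=e^i$, where $w^k_i$ is the smallest coordinate of $w^k$. Let $\lambda\in(0,1)$ be a constant to be chosen, and put
$$\phi_i=\exp(-\lambda w^k_i/h),\qquad\phi^*=\max_i\phi_i,\qquad\Phi_k=\phi_1+\ldots+\phi_d .$$
The coordinates of $w^k$ sum to zero. Hence $\min_i\phi_i\leq1$ and $\langle\phi,w^k\rangle\leq0$. Denote by $\mathbb{E}_k$ the conditional expectation given the history before the $k$-th observation. This history includes $X(t_k)$ and $m_k$.

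Suppose that $\Phi_k\leq h^{-2}$. Then $w_i^k\geq-2\lambda^{-1}h\ln N$ for all $i$, so
\begin{equation}\label{close}
\|w^k\|_1\leq4d\lambda^{-1}h\ln N,\qquad\|X(t_k)-x^k\|_1\leq4d\lambda^{-1}h\ln N+2dh .
\end{equation}
With uniform errors of $L$ particles, the laws of the observation at two points $x,x'\in\Sigma^h_d$ differ in total variation by at most $\|x-x'\|_1/(h(2L+1))$. Choose $B$, depending on $d$ and $\lambda$, so large that this is at most $\nu/2$ for the points $X(t_k)$ and $x^k$. Write $\mu=\mu^{m_k}_k(X(t_k))$ and $\bar\mu=\mu^{m_k}_k(x^k)$. Since $0\leq\langle\phi,u\rangle\leq\phi^*$ on $U$, we get
$$|\langle\phi,\mu-\bar\mu\rangle|\leq\nu\phi^*/2 .$$
By (\ref{slack}), $\langle\phi,q-\theta\bar\mu\rangle\leq(1-\theta)\phi^*-\nu(\phi^*-1)$. Also $\langle\phi,v_k\rangle=\phi^*$. Thus on $[t_k,t_{k+1})$
$$\langle\phi,\theta\mu+(1-\theta)v_k-q\rangle\geq\nu\phi^*/2-\nu .$$
For fixed controls the mean of $X$ solves (\ref{lin}). Therefore
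$$\mathbb{E}_k(w^{k+1}-w^k)=-(1-e^{-\tau_k})w^k+\int_{t_k}^{t_{k+1}}e^{t-t_{k+1}}\bigl(\theta\mu+(1-\theta)v_k-q\bigr)dt .$$
Using $1/2\leq e^{t-t_{k+1}}\leq1$ and $\phi^*\geq\Phi_k/d$, we obtain
\begin{equation}\label{mean_step}
\langle\phi,\mathbb{E}_k(w^{k+1}-w^k)\rangle\geq\tau_k\Bigl(\frac{\nu}{4d}\Phi_k-\nu\Bigr).
\end{equation}

Further, $|w^{k+1}_i-w^k_i|/h\leq\mathcal{N}+\tau_k/h$, where $\mathcal{N}$ is the number of jumps during the step. It is dominated by a Poisson variable with mean $\tau_k/h\leq1$. Hence there is an absolute constant $C_1\geq1$ such that
$$\mathbb{E}_k\bigl[(\mathcal{N}+\tau_k/h)^2e^{\mathcal{N}+1}\bigr]\leq C_1\tau_k/h .$$
The inequality $e^a\leq1+a+a^2e^{|a|}$ and (\ref{mean_step}) now give
$$\mathbb{E}_k\Phi_{k+1}\leq\Phi_k+\frac{\tau_k}{h}\Bigl(-\frac{\lambda\nu}{4d}\Phi_k+\lambda\nu+C_1\lambda^2\Phi_k\Bigr).$$
Take $\lambda=\nu/(4dC_1)$. Then $\mathbb{E}_k\Phi_{k+1}\leq\Phi_k+\tau_k/h$ whenever $\Phi_k\leq h^{-2}$.

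Stop the sequence $\Phi_k$ when it first exceeds $h^{-2}$. Since $\Phi_0=d$, its final value has expectation at most $d+T/h$. So the level $h^{-2}$ is exceeded with probability at most $dh^2+Th$. Outside this event the first inequality in (\ref{close}) holds at time $T$. Consequently,
$$\mathbb{E}\sigma(X(T))\geq-1/d-4d\lambda^{-1}h\ln N-dh^2-Th .$$
For large $N$ this is at least $-1/d-c_0$, which proves (i).

\emph{The case $h=0$.} Take a partition with steps at most $\rho/2$. Construct $z$ and $q$ as above, with $x^k=z(t_{k+1})$ and with $\mu^m_k(x)$ equal to the control returned by $\mathfrak{a}(t_k,x,m)$. Let $Z_k=x^k$ and
$$v(t)=\frac{q(t)-\theta(t)u_k}{1-\theta(t)},\qquad t\in[t_k,t_{k+1}).$$
By (\ref{slack}), $v(t)\in V$. Then $X=z$, and $\|Z_k-X(t_k)\|\leq\sqrt2\tau_k\leq\rho$. This is a $\rho$-play with the outcome $-1/d$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{coll_dg}]
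Take a ball containing the $1$-neighborhood of all motions issuing from the initial set. Multiply $f$ by a nonnegative Lipschitz function of $x$ that has compact support and equals $1$ on this ball. This preserves the Isaacs condition, the plays, and the value at the initial positions.

Identify $\mathbb{R}^n$ affinely with the hyperplane containing $\Sigma_{n+1}$, so that the support lies in the relative interior of the simplex. Distances change by bounded factors, and now $\sum_jf_j=0$. For a large constant $\Lambda'$ the rates $Q_{ij}=\Lambda'x_j+f_j$, $i\neq j$, are nonnegative on $\Sigma_{n+1}$. They satisfy $xQ=f$. The first statement therefore follows from Theorem \ref{th_d} with $d=n+1$ and $h=0$.

For the second statement, take the game (\ref{example}) with $d=n+1$. Extend its dynamics and payoff to the hyperplane by composing them with the projection onto $\Sigma_d$, and apply statement (ii) of Theorem \ref{th_lower}.
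\end{proof}

\section{Conclusion}

For particle games with $d$ types, Lipschitz data and the Isaacs condition, the worst-case memory of a stable near optimal strategy with a clock is exactly $d$ states. For differential games in $\mathbb{R}^n$ it is $n+1$ states. The stability provided by the Krasovskii--Subbotin guide can therefore be obtained with $\lceil\log_2(n+1)\rceil$ stored bits, at any accuracy.

We do not know the best exponent attainable with exactly $d$ states. By our results the supremum of such exponents lies between $1/3$ and $1/2$. We also do not know whether a bounded memory can give the exponent $1/2$ itself. Finally, our bound concerns the worst game of a given dimension, and it would be useful to find the least number of states for a given game.

\end{document}
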